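# Hidden cascades of stochastic self-similar processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A process is stochastic self-similar if contracting time has the same effect on its law as multiplying it by an independent random factor. The standard examples are built from a multiplicative cascade. We prove a converse, for all such processes with stationary increments which decorrelate at some lag. Local amplitudes of a given degree, such as powers of wavelet coefficients, either all vanish at fine scales or all converge to a single self-similar random measure. If increments are independent beyond the integral scale, this measure is nonzero as soon as the dimension predicted by the scaling exponents exceeds $0.692$. If correlations vanish linearly at the integral scale, it is nonzero exactly under the Kahane–Peyrière condition. We derive Kolmogorov's refined similarity, and a representation as an asymptotically self-similar process in multifractal time. Whatever the strength of intermittency, normalized second-order scattering moments are proved to tend to zero if and only if the multiplicative factor is deterministic.

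## 1. Introduction

Intermittency in turbulence and finance has two descriptions. The first is a symmetry: increments at a fine scale are distributed as increments at a coarse scale, multiplied by an independent random factor [7, 20]. The second is a mechanism: a singular random measure, produced by a multiplicative cascade, sets the local amplitude of the signal. This measure is the energy dissipation in Kolmogorov's refined similarity hypothesis [14], and the trading time in Mandelbrot's model of prices [20]. The symmetry can be tested on data, whereas the mechanism is postulated.

The mechanism is known to produce the symmetry. Bacry and Muzy [4] constructed stationary cascades which are exactly stochastic self-similar. Bruna, Mallat, Bacry and Muzy [6] proved that the normalized second-order scattering moments of these cascades converge to a positive constant when the variance is finite. For fractional Brownian motions they tend to zero. These moments were thus proposed as a nonparametric measure of intermittency. This limit theorem, like those on power variations [18, 19, 22], concerns processes built from independent multipliers. If only the symmetry is known, there are no such multipliers, no martingale, and no measure to start from.

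Allez, Rhodes and Vargas [1] asked whether cascades are the only objects with a stochastic scale invariance. They characterized the log-normal solutions of a star equation, which assumes a random measure and its factorization into independent coarse and fine parts. Under the symmetry alone, the results that we know of concern the law of the factor, the scaling of moments and bounds on Hölder exponents [11, 12].

This paper derives the measure from the symmetry. It is obtained as the common limit of all local amplitudes of the process. The main difficulty is to show that this limit is not zero, because the mean amplitude could be carried by ever rarer events. We show that self-similarity turns a decorrelation at one scale into a power law decorrelation at all scales, which rules this out when intermittency is not too strong.

Section 2 gives the hypotheses, defines envelopes, and constructs a log-correlated magnitude field. Section 3 contains the two main theorems, on the convergence of envelopes and on the nondegeneracy of their limit. Section 4 derives refined similarity and the representation in multifractal time. Section 5 proves that scattering moments characterize intermittency over the whole class, and studies their estimation from one realization inside the integral scale. Theorems are proved in the appendices.

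### Notation

We write $\stackrel d=$ for equality in law, $\sigma^2(Z)$ for a variance and $|I|$ for the length of an interval. Let $\mathbb B$ be the space $L^1[0,1]$ modulo constants. For $I=[t,t+s]$, the *window* $x_I=x_{t,s}\in\mathbb B$ of a function $x$ is $u\mapsto x(t+su)$. It records the increments of $x$ on $I$ and depends continuously on $(t,s)$. The essential oscillation of $x\in\mathbb B$ is $\operatorname{osc}(x)$. If $F$ is a function on $\mathbb B$, then $\mathbf E(F)$ stands for $\mathbf E(F(X_{0,1}))$. Constants $C$ may change from line to line.

## 2. Envelopes of stochastic self-similar processes

### 2.1. Self-similarity and decorrelation

Let $X(t)$ be a real càdlàg process with stationary increments, which is not almost surely constant. The integral scale is the unit of time. As in [6], $X$ is *stochastic self-similar* if

$$X_{0,s}\stackrel d= A_s\,X_{0,1}\qquad\text{for }0<s\le1. \tag{2.1}$$

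The multiplier $A_s>0$ is independent of $X$, and $\log A_s$ has the law of a Lévy process at time $\log(1/s)$. This identity compares the laws of two windows. It does not say how amplitudes evolve jointly at different positions. Examples include the multifractal random measures and walks of [4], their fractional and skewed versions [3, 18], and self-similar processes, for which $A_s=s^H$.

We suppose that $q^*=\sup\{q:\mathbf E(\operatorname{osc}^q)<\infty\}$ is positive. For $0\le q<q^*$ we then have $\mathbf E(A_s^q)=s^{\zeta(q)}$, where $\zeta$ is finite, concave and continuous, and smooth on $(0,q^*)$. The dimension predicted by the multifractal formalism is

$$d(q)=1+q\zeta'(q)-\zeta(q). \tag{2.2}$$

Concavity gives $\zeta(2q)-\zeta(q)\le q\zeta'(q)\le\zeta(q)$, so $d(q)\le1$ and $d(q)\to1$ as $q\to0$. A log-normal multiplier of intermittency $\lambda^2$ has $d(q)=1-\lambda^2q^2/2$.

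Let $\rho(I,J)$ be the maximal correlation between square integrable functions of $X_I$ and of $X_J$. We say that $X$ *decorrelates* if, for some integer $N\ge1$,

$$\rho:=\rho\big([0,\tfrac12],[\tfrac N2,\tfrac{N+1}2]\big)<1. \tag{2.3}$$

No decay is required. We say that $X$ is *independent beyond the integral scale* if $X_I$ and $X_J$ are independent whenever $I$ and $J$ are at distance at least $1$. This holds for the processes of [4], and it implies (2.3).

**In all that follows, $X$ satisfies (2.1) and (2.3).**

Let $Z=f(X_{0,1/2})$ be square integrable and $Z'=f(X_{1/2,1/2})$. By stationarity and the triangle inequality,

$$2(1-\rho)\sigma^2(Z)\le \mathbf E|Z-f(X_{N/2,1/2})|^2\le N^2\,\mathbf E|Z-Z'|^2 .$$

With $\delta=(1-\rho)/(2N^2)$, this gives

$$\mathbf E|Z-Z'|^2\ge4\delta\,\sigma^2(Z)\qquad\text{and}\qquad\sigma^2\Big(\frac{Z+Z'}2\Big)\le(1-\delta)\,\sigma^2(Z). \tag{2.4}$$

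### 2.2. Homogeneous envelopes

For $0<q<q^*$, let $\mathcal L_q$ be the space of Borel functions $F:\mathbb B\to\mathbb R$ such that $F(ax)=a^qF(x)$ for all $a>0$, with finite norm $\mathbf E|F|$. It contains the $q$th powers of the oscillation, of the absolute increment, and of any iterated wavelet modulus supported in the window.

By (2.1), a cone of $\mathbb B$ which is negligible for $X_{0,1}$ is negligible for every $X_I$ with $|I|\le1$. We identify functions which agree outside such a cone.

For $I=[t,t+s]$ with $s\le1$, the *envelope* of $F$ and its mass are

$$\widetilde F_s(t)=s^{-\zeta(q)}F(X_{t,s})\qquad\text{and}\qquad F[I]=s\,\widetilde F_s(t).$$

The envelope is a stationary process, and (2.1) gives

$$\mathbf E(F[I])=|I|\,\mathbf E(F),\qquad \mathbf E|F[I]|=|I|\,\mathbf E|F|. \tag{2.5}$$

Cutting a window into $b$ equal parts defines the operator

$$\Pi_bF(x)=b^{\zeta(q)-1}\sum_{k=0}^{b-1}F(x_{k/b,1/b}).$$

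Thus $(\Pi_bF)[I]$ is the sum of $F[I']$ over the $b$ parts $I'$ of $I$. These operators are positive contractions of $\mathcal L_q$. They preserve the mean and satisfy $\Pi_b\Pi_{b'}=\Pi_{bb'}$. We write $\Pi=\Pi_2$.

We shall also use the integrated envelope $Z_s\in\mathcal L_q$, defined for $s<1$ by $Z_s(x)=s^{-\zeta(q)}\int_0^{1-s}F(x_{t,s})\,dt$. It satisfies

$$Z_s\big[[t,t+\eta]\big]=\int_t^{t+\eta(1-s)}\widetilde F_{\eta s}(u)\,du. \tag{2.6}$$

**Proposition 2.1.** *If $F\in\mathcal L_q$, then $F[I]$ depends continuously in $L^1$ on the endpoints of $I$.*

*Proof.* By (2.5), it is enough to treat a dense set of $F$. Restriction to the unit sphere of $\mathbb B$ identifies $\mathcal L_q$ with the $L^1$ space of a finite Borel measure. Functions $\|x\|^qg(x/\|x\|)$ with $g$ bounded and continuous are therefore dense. They are continuous and bounded by $C\operatorname{osc}^q$, so dominated convergence applies. ∎

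Likewise, if $f(X_{0,s})$ is square integrable, approximating $f$ by bounded continuous functions shows that $t\mapsto f(X_{t,s})$ is continuous in $L^2$.

### 2.3. Magnitude field

The logarithmic covariance of $\log|X\star\psi_j|$ is a classical signature of cascades [2], and it is used in [6] to estimate intermittency. It already follows from (2.1) and (2.3). We call *magnitude* a Borel function $\Lambda$, defined on a cone of full probability, such that $\Lambda(ax)=\Lambda(x)+\log a$ and $\mathbf E(\Lambda^2)<\infty$.

**Proposition 2.2.** *Suppose that a magnitude exists and that $\lambda^2=\sigma^2(\log A_{1/e})$ is finite. There is a stationary random distribution $\omega$ such that, for every magnitude $\Lambda$ and every dyadic interval $I$,*

$$\int_I\big(\Lambda(X_{t,s})-\mathbf E\Lambda(X_{t,s})\big)\,dt\longrightarrow\omega(I)$$

*in $L^2$ as $s=2^{-n}\to0$. For $|t-t'|<1$, its covariance is $\lambda^2\log(1/|t-t'|)$ plus a constant.*

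*Proof.* Magnitudes of mean zero form a complete affine space for the $L^2$ distance. On this space, set $\Lambda[I]=|I|(\Lambda(X_I)-\mathbf E\log A_{|I|})$, and define $\Pi_b$ by summing over $b$ equal parts.

The difference $f$ of two such magnitudes is centered and homogeneous of degree $0$. Hence $f(X_{0,1/2})\stackrel d=f(X_{0,1})$, and (2.4) shows that $\Pi_2$ contracts distances by $\sqrt{1-\delta}$. It has a unique fixed point $\ell$. Every $\Pi_b$ commutes with $\Pi_2$, so it also fixes $\ell$.

It follows that $\omega(I)=\ell[I]$ is additive on intervals with rational endpoints. By (2.1), its variance is $v(|I|)$, where

$$v(s)=s^2\big(\lambda^2\log(1/s)+\mathbf E(\ell^2)\big).$$

It extends by continuity to all intervals, and defines a distribution of covariance $v''/2$.

Finally, subtract its mean from $\Lambda$ and let $|I|=2^{-k}\le 1$. The integral in the statement is the average over $u\in[0,2^{-n}]$ of $(\Pi_2^{n-k}\Lambda)[I+u]$, which converges in $L^2$ to $\ell[I]$. ∎

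## 3. Convergence of envelopes to a cascade

Envelopes of degree $q>0$ are more delicate than magnitudes, because their means are dominated by rare events. Section 3.1 proves that they can only have one nonzero limit. Sections 3.2 and 3.3 give conditions under which this limit is reached.

### 3.1. Cascade measures

**Theorem 3.1.** *For each $0<q<q^*$, exactly one of the following holds.*

*(i) There is a stationary random measure $M_q$ of mean $dt$, which almost surely charges every interval, such that for all $F\in\mathcal L_q$ and $g\in L^1(\mathbb R)$*

$$\lim_{s\to0}\mathbf E\Big|\int g(t)\,\widetilde F_s(t)\,dt-\mathbf E(F)\int g\,dM_q\Big|=0. \tag{3.1}$$

*Moreover, there is $m\in\mathcal L_q$ such that $M_q(I)=m[I]$ almost surely, for each $I$ with $|I|\le1$.*

*(ii) For all $F\in\mathcal L_q$, the averages $n^{-1}\sum_{k=1}^n\int_0^1\widetilde F_{2^{-k}}(t)\,dt$ tend to zero in probability.*

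The proof is in Appendix A. In case (i), we say that $q$ is *nondegenerate* and call $M_q$ the *cascade measure* of order $q$. Increments, oscillations and wavelet coefficients all give the same measure. The choice of $F$ only affects the constant $\mathbf E(F)$.

Since $M_q(I)=m[I]$, the measure is a local function of the path, and it is self-similar jointly with $X$. With $W_s=s^{-\zeta(q)}A_s^q$,

$$\big(X_{0,s},\{M_q([0,su])\}_{u\le1}\big)\stackrel d=\big(A_sX_{0,1},\{sW_sM_q([0,u])\}_{u\le1}\big). \tag{3.2}$$

If the fixed point $\ell$ of Proposition 2.2 satisfies $\mathbf E(e^{q\ell})<\infty$, one can take $F=e^{q\ell}$. Let $\omega_s(t)$ be the average of $\omega$ on $[t,t+s]$. Then (3.1) gives, along dyadic scales,

$$M_q(dt)=\lim_{s\to0}\frac{e^{q\omega_s(t)}}{\mathbf E(e^{q\omega_s(t)})}\,dt .$$

The cascade measure is then the multiplicative chaos of the magnitude field.

### 3.2. Decorrelation across scales

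A correlation function cannot decay very slowly up to the integral scale and then vanish, because it would not be positive definite. Self-similarity transports this constraint to all scales. The relevant exponent is the Littlewood–Salem–Izumi constant $\kappa_0=0.30844\ldots$ [24, Chapter V], defined by

$$\int_0^{3\pi/2}u^{-\kappa_0}\cos u\,du=0. \tag{3.3}$$

This integral is negative if $\kappa_0$ is replaced by $\gamma<\kappa_0$, because $(2u/\pi)^{-\gamma}\cos u$ increases with $\gamma$ for almost every $u\in(0,3\pi/2)$.

**Proposition 3.2.** *Define $\kappa\in(0,1]$ in any one of the following ways:*

*(a) $\kappa=-\log_2(1-\delta)$, with no further hypothesis;*

*(b) $\kappa=\kappa_0$, if $X$ is independent beyond the integral scale;*

*(c) $\kappa$ is such that $\rho([0,\eta],[1-\eta,1])=O(\eta^\kappa)$ as $\eta\to0$.*

*For each $0<\gamma<\kappa$ there is a constant $C$ with the following property. If $0<2r<q^*$ and $U\in\mathcal L_r$ is nonnegative and square integrable, then for all $\eta=2^{-n}$ with $n\ge1$*

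$$\mathbf E\Big[\Big(\int_0^1U(X_{t,\eta})\,dt\Big)^2\Big]\le C\eta^{\zeta(2r)}\big(\eta^\gamma\,\mathbf E(U^2)+\mathbf E(U)^2\big). \tag{3.4}$$

*Proof.* We may suppose that $\mathbf E(U^2)=1$. Set $\mu=\mathbf E(U)^2$ and $U_\eta(t)=\eta^{-\zeta(2r)/2}U(X_{t,\eta})$. For any $\eta\le1$, this stationary process has second moment $1$. Its squared mean is $\mu_\eta=\eta^{2\zeta(r)-\zeta(2r)}\mu\le\mu$. We must bound the second moment of $\int_0^1U_\eta$ by $C(\eta^\gamma+\mu)$.

*Case (a).* Let $w_n$ be the second moment of $2^{-n}\sum_{0\le k<2^n}U_{2^{-n}}(k2^{-n})$. At step $n+1$, this average is the half sum of the averages over the two halves of $[0,1]$. By (2.1), each of them has second moment $w_n$. So (2.4) gives $w_{n+1}\le(1-\delta)w_n+\mu$, and hence $w_n\le(1-\delta)^n+\mu/\delta$. The integral $\int_0^1U_\eta$ is a mean of translates of the discrete average, so it obeys the same bound.

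*Reduction for (b) and (c).* For $x\ge0$, let $\Gamma_\eta(x)=\mathbf E(U_\eta(0)U_\eta(\eta x))\in[0,1]$. The product $U(X_{0,\eta})U(X_{\eta x,\eta})$ is homogeneous of degree $2r$ in the window $X_{0,(1+x)\eta}$. By (2.1), $\Gamma_\eta(x)$ thus takes the same value $G(x)$ for all $\eta\le1/(1+x)$. Since

$$\mathbf E\Big[\Big(\int_0^1U_\eta\Big)^2\Big]\le4\,\mathbf E\Big[\Big(\int_0^{1/2}U_\eta\Big)^2\Big]\le4\eta\int_0^{1/(2\eta)}G(x)\,dx,$$

it is enough to prove that, for $R\ge2$,

$$\frac1R\int_0^{R/2}G(x)\,dx\le C(R^{-\gamma}+\mu). \tag{3.5}$$

*Case (c).* Taking $\eta=1/(1+x)$ gives $G(x)\le C(1+x)^{-\kappa}+\mu$, which implies (3.5).

*Case (b).* Let $L\ge1$ and $\eta=1/L$. The covariance $\Gamma_\eta-\mu_\eta$ vanishes for $x\ge L+1$, and its cosine transform is nonnegative. Moreover $\Gamma_\eta=G$ on $[0,L-1]$. Hence

$$\int_0^LG(x)\cos\Big(\frac{3\pi x}{2L}\Big)dx\ge-2-\mu L .$$

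Multiply by $L^{\gamma-2}$ and integrate over $1\le L\le R$. The contribution of $x\le1$ is at most $1/(1-\gamma)$ in absolute value. For $x\ge1$, the change of variable $u=x/L$ gives

$$\int_1^RG(x)\,x^{\gamma-1}\chi(x/R)\,dx\ge-\frac3{1-\gamma}-\frac{\mu R^\gamma}\gamma,\qquad \chi(a)=\int_a^1u^{-\gamma}\cos\frac{3\pi u}2\,du .$$

The function $\chi$ decreases on $[0,1/3]$ and increases on $[1/3,1]$, up to $\chi(1)=0$. Since $\gamma<\kappa_0$, we have $\chi(0)<0$. So $\chi\le0$ on $[0,1]$, and $\chi\le-c<0$ on $[0,1/2]$. As $G\ge0$, we get

$$cR^{\gamma-1}\int_1^{R/2}G(x)\,dx\le\frac3{1-\gamma}+\frac{\mu R^\gamma}\gamma,$$

which proves (3.5). ∎

The constant in (3.4) does not depend on $U$. We can therefore apply it to functions which are concentrated on very rare events.

### 3.3. Nondegeneracy

**Theorem 3.3.** *Let $0<q<q^*$, and let $\kappa$ be as in Proposition 3.2. If $d(q)>1-\kappa$, then $q$ is nondegenerate. If $q$ is nondegenerate, then $d(q)>0$. In particular:*

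*(a) All sufficiently small $q$ are nondegenerate.*

*(b) If $X$ is independent beyond the integral scale, then $q$ is nondegenerate whenever*

$$d(q)>1-\kappa_0=0.69155\ldots \tag{3.6}$$

*(c) If $\rho([0,\eta],[1-\eta,1])=O(\eta)$, then $q$ is nondegenerate if and only if $d(q)>0$.*

The proof is in Appendix B. Statement (b) only uses the two properties which define an integral scale: self-similarity below it and independence beyond it. Its threshold does not depend on the process.

For log-normal multipliers, (3.6) holds if $\lambda^2q^2<0.616$. The intermittency parameters fitted in [6] on financial and turbulence data are at most $0.09$. The dimension measured for one-dimensional sections of turbulent dissipation is close to $0.87$ [21].

The condition in (c) is the one found by Kahane and Peyrière for independent multipliers on a tree [13]. Appendix B verifies the hypothesis of (c) for the processes of [4]. We thus obtain for them the full range of orders given by the known criterion [5].

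We do not know whether independence beyond the integral scale alone implies nondegeneracy when $0<d(q)\le1-\kappa_0$.

## 4. Intermittency carried by the cascade

We now show that $M_q$ has the roles that turbulence and finance assign to dissipation and to trading time. In this section, $q$ is nondegenerate.

### 4.1. Refined similarity and singularities

Let $\epsilon_s=M_q([t,t+s])/s$. Since $\epsilon_s>0$, we can define $V_s$ by

$$X(t+s)-X(t)=V_s\,\big(s^{\zeta(q)}\epsilon_s\big)^{1/q}. \tag{4.1}$$

By (3.2), $(V_s,\epsilon_s)\stackrel d=(V_1,W_s\epsilon_1)$, where $W_s$ is independent of $(V_1,\epsilon_1)$. The law of $V_s$ therefore does not depend on $s$. If the multiplier is random, the central limit theorem applies to $\log W_s$. As $s\to0$, the variable $\log\epsilon_s$, suitably centered and scaled, is then asymptotically Gaussian and independent of $V_s$.

For $q=3$ and $\zeta(3)=1$, (4.1) is the refined similarity relation of Kolmogorov [14], with $M_3$ as the dissipation.

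The next theorem locates the mass of $M_q$. Let $I_n(t)$ be the dyadic interval of length $2^{-n}$ containing $t$, and let

$$h(t)=\liminf_{r\to0}\frac{\log\operatorname{osc}(X_{[t-r,t+r]})}{\log r}.$$

When it is smaller than $1$, $h(t)$ is the pointwise Hölder exponent of $X$.

**Theorem 4.1.** *Almost surely, for $M_q$-almost every $t$,*

$$\lim_{n\to\infty}-\frac1n\log_2M_q(I_n(t))=d(q)\qquad\text{and}\qquad h(t)=\zeta'(q).$$

*Almost surely, the set $\{t:h(t)=\zeta'(q)\}$ has Hausdorff dimension $d(q)$.*

The proof is in Appendix C. Since $d(q)>0$, the measure $M_q$ has no atoms.

### 4.2. Multifractal time

The model of [20] composes a self-similar process with the distribution function of a cascade. The order $q$ at which $\zeta(q)=1$ gives a converse.

Let $\theta$ be the distribution function of $M_q$, with $\theta(0)=0$. This measure is stationary, has no atoms and charges every interval, so $\theta$ is a homeomorphism of $\mathbb R$. We can thus write

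$$X(t)=Y(\theta(t)).$$

**Theorem 4.2.** *Suppose that $\zeta(q)=1$, and that $\log A_{1/2}$ is not concentrated on a lattice $a\mathbb Z$. There is an almost surely nonzero random element $Y^*$ of $\mathbb B$ such that, for every bounded continuous $\Phi$ on $\mathbb B$,*

$$\lim_{\varepsilon\to0}\mathbf E\int_0^{\theta(1)}\Phi\big(\varepsilon^{-1/q}\,Y_{u,\varepsilon}\big)\,du=\mathbf E(\Phi(Y^*)). \tag{4.2}$$

*It has stationary increments and is self-similar of exponent $1/q$, in the sense that $Y^*_{a,s}\stackrel d=s^{1/q}Y^*$ for all $[a,a+s]\subset[0,1]$.*

The proof is in Appendix D. Seen at fine scales from a typical point, $Y$ has a deterministic scaling: the time change has absorbed the random multiplier. For a multifractal random walk, $q=2$ and $Y$ is the underlying Brownian motion. In general, we do not assert that $Y$ is independent of $\theta$, nor that it is self-similar at finite scales.

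## 5. Scattering moments of stochastic self-similar processes

Section 5.1 shows that the contrast found in [6] between cascades and fractional Brownian motions holds over the whole class. Section 5.2 turns to estimation. We suppose that $q^*>1$, but variances may be infinite.

### 5.1. Scattering characterization of intermittency

Let $\psi$ be a bounded complex wavelet of zero integral, supported in $[-1/2,1/2]$, with $\mathbf E|X\star\psi|>0$. Write $\psi_j(t)=2^{-j}\psi(2^{-j}t)$. The normalized second-order scattering moments of [6] are

$$\widetilde SX(j_1,j_2)=\frac{\mathbf E\big||X\star\psi_{j_1}|\star\psi_{j_2}\big|}{\mathbf E|X\star\psi_{j_1}|}.$$

For $j_1,j_2\le-1$, (2.1) implies that they only depend on $l=j_2-j_1$. We denote them by $\widetilde S(l)$.

**Theorem 5.1.**

*(i) $\widetilde S(l)$ tends to $0$ as $l\to\infty$ if and only if the multiplier is deterministic. If it is random, there are $k$ and $c>0$ such that $\max_{1\le i\le k}\widetilde S(l-i)\ge c$ for all $l\ge2$.*

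*(ii) If $q=1$ is nondegenerate, then*

$$\lim_{l\to\infty}\widetilde S(l)=\widetilde K=\mathbf E|M_1\star\psi|, \tag{5.1}$$

*and $\widetilde K>0$ if and only if the multiplier is random. For the Haar wavelet,*

$$1-\widetilde K\le d(1)\le\operatorname{ent}\Big(\frac{1+\widetilde K}2\Big), \tag{5.2}$$

*where $\operatorname{ent}(p)=-p\log_2p-(1-p)\log_2(1-p)$.*

The proof is in Appendix E. Statement (i) places no condition on $d(1)$. By (5.1), the limit of second-order moments of $X$ is a first-order moment of its hidden cascade. By (3.1), this limit is unchanged if the first wavelet is replaced by any other one, for example by one of its derivatives when it is smooth. Inequality (5.2) shows that $\widetilde K$ controls the dimension of the bursts from both sides.

### 5.2. Estimation from a single realization

The integral scale of financial data is too large to provide many independent blocks [6]. Time averages inside an integral scale do not converge to expected values. Their limits, however, all contain the same random factor.

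**Proposition 5.2.** *Suppose that $q=1$ is nondegenerate. Fix a bounded interval $I$ and integers $l_2,\dots,l_n$. As $j\to-\infty$,*

$$\frac{\int_I\big|\cdots||X\star\psi_j|\star\psi_{j+l_2}|\cdots\star\psi_{j+l_n}\big|(t)\,dt}{\int_I|X\star\psi_j|(t)\,dt}$$

*converges in probability to the ratio of the expected values of the two integrands, which does not depend on $j$ for small $j$.*

*Proof.* Divided by its mean, each integrand is the envelope of a fixed element of $\mathcal L_1$ of mean $1$, at a scale proportional to $2^j$. It is translated by $O(2^j)$, which changes its integral by $O(2^j)$ in $L^1$. By (3.1), both normalized integrals converge in $L^1$ to $M_1(I)$, which is almost surely positive. ∎

Normalized scattering moments of all orders are thus consistently estimated on an arbitrarily short interval, with no parametric model.

## Appendix A: Proof of Theorem 3.1

The two cases exclude each other, as one sees by taking $F=m$. We suppose that (ii) fails and prove (i). The first step is a classical construction of invariant densities for Markov operators [16].

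*Step 1: a fixed point.* If (ii) fails for some $F$, it fails for $|F|/\mathbf E|F|$. So let $F\ge0$ with $\mathbf E(F)=1$, and set $\bar Z_n=n^{-1}\sum_{k=1}^nZ_{2^{-k}}$. The $L^1$ distance between $Z_s(X_{0,1})$ and $\int_0^1\widetilde F_s$ is $s$. Hence $\mathbf E(\bar Z_n^{1/2})\ge c>0$ along a subsequence.

By (2.6), $\Pi Z_s\le Z_{s/2}$, and their means are $1-s$ and $1-s/2$. A telescoping sum gives $\mathbf E|\Pi\bar Z_n-\bar Z_n|\le2/n$.

By the theorem of Komlós [15], a sequence bounded in $L^1$ has a subsequence whose Cesàro means converge almost surely to an integrable limit. We apply it to the above subsequence. The convergence holds on a cone of full probability, and the limit is a nonnegative $m\in\mathcal L_q$.

The square roots of these Cesàro means are bounded in $L^2$, and by concavity their means are at least $c$. So $\mathbf E(m^{1/2})\ge c$. The convergence also holds almost surely at $X_{0,1/2}$ and $X_{1/2,1/2}$, so Fatou's lemma gives $\Pi m=m$. We normalize $m$ so that $\mathbf E(m)=1$.

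*Step 2: positivity.* Let $m_0=m[[0,\frac12]]$ and $m_1=m[[\frac12,1]]$, so that $m(X_{0,1})=m_0+m_1$. By (2.1), the events $\{m_0=0\}$, $\{m_1=0\}$ and their intersection have the same probability. The first two are therefore almost surely equal. Applying (2.4) to their indicators shows that this probability is $0$ or $1$. Since $\mathbf E(m)=1$, we have $m>0$ almost surely.

*Step 3: attraction.* We prove that

$$\mathbf E|\Pi^nF-\mathbf E(F)\,m|\to0\qquad\text{for all }F\in\mathcal L_q. \tag{A.1}$$

Functions $fm$, with $f$ bounded and homogeneous of degree $0$, are dense in $\mathcal L_q$. Since $\Pi$ is a contraction which fixes $m$, we may suppose that $F=fm$ and $\mathbf E(F)=0$. Write $\Pi^nF=f_nm$, so that $|f_n|\le\|f\|_\infty$. With $u_0=f_n(X_{0,1/2})$ and $u_1=f_n(X_{1/2,1/2})$,

$$f_{n+1}(X_{0,1})=\frac{m_0u_0+m_1u_1}{m_0+m_1}.$$

Let $e_n=\mathbf E(mf_n^2)$. Applying (2.5) to $mf_n^2\in\mathcal L_q$ gives $e_n=\mathbf E(m_0u_0^2+m_1u_1^2)$. Hence

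$$e_n-e_{n+1}=\mathbf E\Big(\frac{m_0m_1}{m_0+m_1}(u_0-u_1)^2\Big).$$

The sequence $e_n\ge0$ decreases, so this difference tends to $0$. The weight $m_0m_1/(m_0+m_1)$ is positive and does not depend on $n$. Therefore $u_0-u_1\to0$ in probability, and in $L^2$ since it is bounded.

By (2.4), $\sigma^2(u_0)\to0$. Since $u_0\stackrel d=f_n(X_{0,1})$, we get $f_n-\mathbf E(f_n)\to0$ in probability. Dominated convergence gives $\mathbf E(m|f_n-\mathbf E(f_n)|)\to0$. As $\mathbf E(mf_n)=0$, it follows that $\mathbf E(f_n)\to0$, which proves (A.1).

*Step 4: the measure.* The function $\Pi_bm$ has mean $1$ and is fixed by $\Pi$. By (A.1), it equals $m$. So $m[I]$ is almost surely additive on intervals with rational endpoints and length at most $1$.

These masses are the increments of an increasing process on $\mathbb Q$, whose mean is continuous. It defines a random measure $M_q$ of mean $dt$ which charges every interval, and $M_q(I)=m[I]$ for rational endpoints. Proposition 2.1 extends this identity to every $I$ with $|I|\le1$. In particular, $M_q$ is stationary jointly with the increments of $X$.

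*Step 5: continuous scales.* By (2.5), the expectation in (3.1) is at most $2\|g\|_1\mathbf E|F|$. It is thus enough to treat the indicator of a bounded interval $I$. We have

$$\int_I\widetilde F_s(t)\,dt=\frac1s\int_0^s\ \sum_{k:\,u+ks\in I}F\big[[u+ks,u+(k+1)s]\big]\,du .$$

Fix $n$ and let $2^ns\le1$. For each $u$, group the cells of the sum into consecutive blocks of $2^n$ cells. The sum over a block $B$ is $(\Pi^nF)[B]$. Its $L^1$ distance to $\mathbf E(F)M_q(B)$ is $|B|\,\mathbf E|\Pi^nF-\mathbf E(F)m|$.

The remaining cells, and the symmetric difference between $I$ and the union of blocks, have total length $O(2^ns)$. The upper limit in (3.1) is therefore at most $|I|\,\mathbf E|\Pi^nF-\mathbf E(F)m|$. Letting $n\to\infty$ ends the proof. ∎

## Appendix B: Proof of Theorem 3.3

*Sufficiency.* Choose $\gamma$ with $1-d(q)<\gamma<\kappa$. The function

$$e(p)=\zeta(pq)-p\zeta(q)+\gamma(p-1)$$

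satisfies $e(1)=0$ and $e'(1)=d(q)-1+\gamma>0$. Fix $p\in(1,2)$ with $pq<q^*$ and $e(p)>0$. Take $F=\operatorname{osc}^q/\mathbf E(\operatorname{osc}^q)$, and let $v(s)=\mathbf E(Z_s^p)$, which is finite.

Let $s\le1/2$ and $\eta=2^{-k}$ with $k\ge1$. When (2.6) is integrated over $t\in[-1,1]$, each $u\in[0,1]$ receives a weight $\eta(1-s)\ge\eta/2$. Hence

$$Z_{\eta s}(X_{0,1})\le2\eta^{-\zeta(q)}\int_{-1}^1Z_s(X_{t,\eta})\,dt,$$

and by stationarity

$$v(\eta s)\le4^p\eta^{-p\zeta(q)}\,\mathbf E\Big[\Big(\int_0^1Z_s(X_{t,\eta})\,dt\Big)^p\Big]. \tag{B.1}$$

As in [13], we reduce this moment to a second moment by setting $U=Z_s^{p/2}$. This function has degree $pq/2$, with $\mathbf E(U^2)=v(s)$ and $\mathbf E(U)\le1$. Hölder's inequality in $t$ gives

$$\Big(\int_0^1Z_s(X_{t,\eta})\,dt\Big)^p\le\Big(\int_0^1U(X_{t,\eta})\,dt\Big)^{2(p-1)}\Big(\int_0^1U(X_{t,\eta})^2\,dt\Big)^{2-p}.$$

We take expectations, apply Hölder's inequality again, and use (3.4). The expectation in (B.1) is at most

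$$C\eta^{\zeta(pq)}\big(\eta^\gamma v(s)+1\big)^{p-1}v(s)^{2-p}.$$

Consequently,

$$v(\eta s)\le C\eta^{e(p)}v(s)+C_\eta\,v(s)^{2-p},$$

where $C$ depends neither on $\eta$ nor on $s$, and $C_\eta$ does not depend on $s$. Fix $\eta=2^{-k}$ with $C\eta^{e(p)}\le1/2$. Since $2-p<1$, the sequence $v(\eta^n)$ is bounded.

The variables $Z_{\eta^n}(X_{0,1})$, $n\ge1$, are thus bounded in $L^p$, with means at least $1/2$. Their Cesàro means cannot tend to $0$ in probability. They account for a proportion $1/k$ of dyadic scales and $F\ge0$, so case (ii) of Theorem 3.1 is excluded.

*Necessity.* Let $q$ be nondegenerate. We use the rooted probability of [13], which is $\mathbf Q=\mathbf P(dX)\,M_q(dt)$ with $t\in[0,1)$. For $s=2^{-n}$ and bounded $\phi$, (3.2) gives

$$\mathbf E_{\mathbf Q}\,\phi\big(M_q(I_n(t))\big)=\mathbf E\big(W_s\,m(X_{0,1})\,\phi(sW_s\,m(X_{0,1}))\big).$$

Under $\mathbf Q$, we therefore have

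$$\log_2M_q(I_n(t))\stackrel d=\xi_0+\xi_1+\dots+\xi_n, \tag{B.2}$$

with independent terms. The law of $\xi_0$ is fixed. The other terms have the law of $\log_2(W_{1/2}/2)$, weighted by $W_{1/2}$. Differentiating $\mathbf E(A_{1/2}^q)=2^{-\zeta(q)}$ shows that their mean is $-d(q)$ and their variance is finite.

Suppose that $d(q)\le0$. The multiplier is then random, so this variance is positive. By the central limit theorem, (B.2) exceeds any fixed level with a probability whose lower limit is at least $1/2$. This contradicts $M_q(I_n(t))\le M_q([0,1])<\infty$.

Statements (a), (b) and (c) follow, using $d(q)\to1$ as $q\to0$ for (a). ∎

*The hypothesis of (c) for the processes of [4].* Their measure $M$ is built from an independently scattered infinitely divisible noise on the set of intervals. Intervals with left endpoint in $da$ and length at least $l$ have intensity $da/l$ for $l\le1$, and none is longer than $1$. The restriction of $M$ to $I=[0,\eta]$ is a function of the image of this noise under intersection with $I$.

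Let $J=[1-\eta,1]$ with $\eta\le1/4$. Call *shared* the intervals which meet both $I$ and $J$. They intersect $I$ in one of two ways.

- Intersections $[a,\eta]$ with $0<a<\eta$ have total intensity $da/(\eta-a)\ge da/\eta$. At most $2\,da$ is shared.
- The intersection $I$ has total intensity $\log(1/\eta)\ge1$. At most $2\eta$ is shared.

The noise seen from $I$ can thus be realized as a sum of $k=\lfloor1/(2\eta)\rfloor$ independent, identically distributed noises, the first of which contains the shared part.

Let $Z$ be a square integrable function of this sum. Its centered conditional expectations given each of the $k$ terms are orthogonal and have equal variances, so each variance is at most $\sigma^2(Z)/k$, as in [8]. This bound passes to the conditional expectation given the shared noise. The same holds on $J$. The two restrictions of $M$ are independent given the shared noise, so $\rho(I,J)\le1/k=O(\eta)$.

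Conditioning on $M$ extends this bound to an independent Lévy process run in the time $M$, and hence to multifractal random walks.

## Appendix C: Proof of Theorem 4.1

By stationarity, it is enough to consider $t\in[0,1)$. We work under $\mathbf Q$. The stationarity of a measure magnified around a typical point is a standard tool [10]. Let

$$D_n=-\log_2\frac{M_q(I_{n+1}(t))}{M_q(I_n(t))}\ge0.$$

If $\phi$ is bounded and $I$ is dyadic of length $2^{-n}$, then $\int_I\phi(D_n,\dots,D_{n+k})\,dM_q=F[I]$, for some $F\in\mathcal L_q$ which does not depend on $n$ or $I$. By (2.5), the sequence $D_n$ is stationary.

It is integrable, since $\mathbf E_{\mathbf Q}(D_0)$ is an average of binary entropies. By Birkhoff's theorem, its averages converge almost surely and in $L^1$. By (B.2), their limit is $d(q)$. This proves the first assertion, and also

$$d(q)=\mathbf E\Big((m_0+m_1)\operatorname{ent}\frac{m_0}{m_0+m_1}\Big). \tag{C.1}$$

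For $n\ge2$, let $O_n$ be the oscillation of $X$ on the interval with the same center as $I_n(t)$ and three times its length. Then $h(t)=\liminf_n-n^{-1}\log_2O_n$. Define

$$R_n=\frac{2^{-n(1-\zeta(q))}\,O_n^q}{M_q(I_n(t))}.$$

It is positive, since $m(0)=0$ and $M_q$ charges every interval. It is homogeneous of degree $0$ in the tripled window. By (2.5), its law under $\mathbf Q$ does not depend on $n$, and its mean is finite.

The Borel–Cantelli lemma gives $\limsup_n n^{-1}\log_2R_n\le0$. Since $n^{-1}\log_2R_n\to0$ in probability, this upper limit equals $0$ almost surely. Hence

$$q\,h(t)=d(q)-1+\zeta(q)=q\zeta'(q).$$

The set $\{h=\zeta'(q)\}$ carries $M_q$. By the first assertion and the mass distribution principle, its dimension is at least $d(q)$.

For the upper bound, let $\alpha>\zeta'(q)$. Each point of this set lies in infinitely many dyadic intervals for which $O_n\ge2^{-n\alpha}$. By Markov's inequality under $\mathbf P$, the expected number of such intervals of length $2^{-n}$ is at most $C2^{n(1+q\alpha-\zeta(q))}$. The dimension is thus almost surely at most $1+q\alpha-\zeta(q)$. We conclude by letting $\alpha\to\zeta'(q)$. ∎

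## Appendix D: Proof of Theorem 4.2

We derive a renewal equation, following the method used by Lalley for self-similar sets [17]. For an interval $I$, let

$$N_\varepsilon(I)=\int\mathbf 1_{\{[u,u+\varepsilon]\subset\theta(I)\}}\,\Phi\big(\varepsilon^{-1/q}Y_{u,\varepsilon}\big)\,du,\qquad z(v)=\mathbf E\big(N_{e^{-v}}([0,1])\big).$$

The expectation on the left of (4.2) differs from $z(-\log\varepsilon)$ by at most $\varepsilon\|\Phi\|_\infty$. The function $z$ is bounded and tends to $0$ as $v\to-\infty$, since $\mathbf E(\theta(1))=1$.

Multiplying $X$ by $a$ and $\theta$ by $a^q$ changes $N_\varepsilon$ into $a^qN_{\varepsilon/a^q}$. Let $A=A_{1/2}$. Since $\zeta(q)=1$, (3.2) gives

$$\mathbf E\,N_{e^{-v}}([0,\tfrac12])=\mathbf E\,N_{e^{-v}}([\tfrac12,1])=\mathbf E\big(A^qz(v+q\log A)\big).$$

Let $\nu$ be the law of $-q\log A$, weighted by $2A^q$. It is a nonarithmetic probability measure, with mean $\bar\nu=q\zeta'(q)\log2=d(q)\log2>0$. We obtain

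$$z=z\star\nu+g. \tag{D.1}$$

Here $g(v)$ is the contribution to $z(v)$ of the windows $[u,u+e^{-v}]$ whose interior contains $\theta(1/2)$. It is continuous by dominated convergence, and

$$|g(v)|\le\|\Phi\|_\infty\,e^{-v}\,\mathbf P(\theta(1)\ge e^{-v}).$$

Since $\theta(1)$ is integrable, $\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|g|<\infty$. So $g$ is directly Riemann integrable.

By the law of large numbers, $z\star\nu^{\star n}\to0$ pointwise. Iterating (D.1) thus gives $z=\sum_{n\ge0}g\star\nu^{\star n}$. The key renewal theorem on the line [9, Section XI.9] states that, for such $g$ and $\nu$, this sum tends to $\bar\nu^{-1}\int g(v)\,dv$ as $v\to+\infty$.

By the definition of $g$, this limit is the integral of $\Phi$ against a positive measure $\pi$ on $\mathbb B$. This measure does not charge $0$, because $X$ is almost surely constant on no interval. For $\Phi=1$, we have $z(v)=\mathbf E(\theta(1)-e^{-v})^+\to1$. So $\pi$ is a probability, which proves (4.2) with $Y^*$ of law $\pi$.

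Finally, apply (4.2) to the continuous function $x\mapsto\Phi(s^{-1/q}x_{a,s})$. The integrand becomes $\Phi((s\varepsilon)^{-1/q}Y_{u+a\varepsilon,s\varepsilon})$. Removing the shift $a\varepsilon$ changes the integral by $O(\varepsilon)$. Hence $\mathbf E\Phi(s^{-1/q}Y^*_{a,s})=\mathbf E\Phi(Y^*)$. ∎

## Appendix E: Proof of Theorem 5.1

Let $F\in\mathcal L_1$ be proportional to $|\int_0^1x(u)\psi(\frac12-u)\,du|$, with $\mathbf E(F)=1$. For $j\le0$, the process $|X\star\psi_j|/\mathbf E|X\star\psi_j|$ is a translate of $\widetilde F_{2^j}$. For $l,i\ge1$, we thus have

$$\widetilde S(l-i)=\mathbf E|\widetilde F_{2^{-l}}\star\psi_{-i}|. \tag{E.1}$$

If $q=1$ is nondegenerate, (3.1) shows that $\widetilde S(l)\to\mathbf E|M_1\star\psi_{-1}|$. By (3.2), this equals $\mathbf E|M_1\star\psi|$, which proves (5.1).

*Deterministic multiplier.* Then $d(1)=1$, so $q=1$ is nondegenerate by Theorem 3.3. As $W_s=1$, the variables $2m_0$, $2m_1$ and $m_0+m_1$ have the same law. Strict concavity of the square root implies that $m_0=m_1$. Applying (2.4) to $\sqrt{m_0}$ shows that $m_0$ is constant. By (3.2), $M_1$ is then the Lebesgue measure, and $\widetilde K=0$.

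*Random multiplier.* Let $s=2^{-l}\le1/4$, and set

$$Z=4\int_0^{1/4}\widetilde F_s(t)\,dt,\qquad Z'=4\int_{1/2}^{3/4}\widetilde F_s(t)\,dt .$$

These variables have mean $1$. They are the same function, homogeneous of degree $1$, of $X_{0,1/2}$ and of $X_{1/2,1/2}$. By (2.1), $Z\stackrel d=W_{1/2}Z''$, where $W_{1/2}=A_{1/2}/\mathbf E(A_{1/2})$ and $Z''\ge0$ is independent of it, with mean $1$. Hence

$$\sigma^2(\sqrt Z)\ge\beta:=1-\big(\mathbf E\sqrt{W_{1/2}}\big)^2>0 .$$

Applying (2.4) to $\sqrt Z$ gives

$$\mathbf E|Z-Z'|\ge\mathbf E\big|\sqrt Z-\sqrt{Z'}\big|^2\ge4\delta\beta. \tag{E.2}$$

We can write $Z-Z'=\widetilde F_s\star w(0)$, where $w$ is a step function of zero integral which does not depend on $s$.

The Fourier transform of $\psi$ is entire and not identically zero. The only common zero of the Fourier transforms of the $\psi_{-i}$, $i\ge1$, is therefore the origin. A closed ideal of $L^1(\mathbb R)$ with this zero set contains every function of zero integral, because points are sets of spectral synthesis [23, Chapter 7]. There are thus $g_1,\dots,g_k\in L^1(\mathbb R)$ such that

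$$\Big\|w-\sum_{i=1}^k\psi_{-i}\star g_i\Big\|_1\le2\delta\beta .$$

Since $\widetilde F_s$ is stationary with $\mathbf E|\widetilde F_s|=1$, (E.1) and (E.2) give

$$2\delta\beta\le\sum_{i=1}^k\|g_i\|_1\,\widetilde S(l-i).$$

This proves (i), and hence the criterion for $\widetilde K>0$.

*Haar wavelet.* Let $\Delta=|m_0-m_1|/(m_0+m_1)$. Under the probability $(m_0+m_1)\mathbf P$, the mean of $\Delta$ is $\widetilde K$. By (C.1), the mean of $\operatorname{ent}((1+\Delta)/2)$ is $d(1)$. This function of $\Delta$ is concave on $[0,1]$, and equals $1$ at $0$ and $0$ at $1$. Comparison with its chord and Jensen's inequality give (5.2). ∎
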